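\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DT}{\Delta_\Theta}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Constant Regret Below $\log K$ via Geometric Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reid, Frongillo, Williamson and Mehta proved that a loss which is mixable with respect to an entropy $\Phi$ admits constant regret. It is now known that, with $K$ experts, no choice of $\Phi$ in their theorem improves the worst-case bound $\eta^{-1}\log K$ given by Shannon entropy. We show that other entropies do better, by an unbounded factor, once mixability takes the geometry of the advice into account. For strongly convex losses with bounded gradients we construct entropies with regret $O(\log N+\beta^2\log K)$, independently of the horizon and the dimension. Here $N$ is the size of the largest Cantor-like subset of a reference configuration of the experts, and $\beta$ measures how far the advice is from a well-conditioned affine image of that configuration. For the quadratic loss this order is optimal for every configuration. For orthonormal experts $N=2$, whatever $K$ is. We also show that mixability on a set of advice is both necessary and sufficient for any given constant regret bound.
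\end{abstract}

\section{Introduction}

For a mixable loss, Vovk's aggregating algorithm \cite{Vovk98} stays within a constant of the best of $K$ experts forever, and the constant is proportional to $\log K$. Reid, Frongillo, Williamson and Mehta \cite{RFWM} extended this guarantee from Shannon entropy to arbitrary entropies and asked whether any of them gives a smaller constant. Mhammedi and Williamson \cite{MW} showed that none does.

These bounds depend on the loss and on a prior, but not on how the experts' predictions are arranged. When predictions are vectors, the arrangement matters a great deal. An adversary with bounded outcomes has a bounded amount of noise to share among all directions, whereas an expert is charged for its error in every direction. We show that, as a result, only those subsets of experts which split in two at each scale are expensive, and we build entropies that pay only for such subsets.

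\subsection{Mixability in Games With Expert Advice}

Let $X$ be a set of outcomes, $\acts$ a set of actions, $\ell:\acts\to\R^X$ a loss, and $\Theta$ a set of $K\ge2$ experts. In round $t$ the player sees advice $A^t\in\acts^\Theta$, chooses $\hat a^t\in\acts$, and then sees $x^t\in X$. Its regret to expert $\theta$ is
\[
\regret_\theta(T):=\sum_{t=1}^T\bigl(\ell_{x^t}(\hat a^t)-\ell_{x^t}(A^t_\theta)\bigr).
\]
We write $\ell_x(A)\in\R^\Theta$ for the vector of the experts' losses and $\DT$ for the simplex over $\Theta$. An \emph{entropy} is a convex, lower semi-continuous function $\Phi:\DT\to\R$. The basic example is $H(\mu)=\sum_\theta\mu_\theta\log\mu_\theta$.

For differentiable $\Phi$ with Bregman divergence $D_\Phi$, the loss is called \emph{$\Phi$-mixable} in \cite{RFWM} if for all $A\in\acts^\Theta$ and all $\mu$ some action $\hat a$ satisfies
\[
\ell_x(\hat a)\le\inf_{\mu'\in\DT}\inner{\mu',\ell_x(A)}+D_\Phi(\mu',\mu)\qquad\text{for all }x.
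\]
The main theorem of that paper is the following.

\begin{theorem}[{\cite[Theorem 2]{RFWM}}]\label{thm:old}
If $\ell$ is $\Phi$-mixable, then for each initial distribution $\mu$ some strategy guarantees $\regret_\theta(T)\le D_\Phi(\delta_\theta,\mu)$ for all $\theta$ and $T$.
\end{theorem}

The choice $\Phi=\eta^{-1}H$ gives Vovk's $\eta$-mixability and the bound $\eta^{-1}\log(1/\mu_\theta)$.

\subsection{Contributions}

We weaken the hypothesis of Theorem~\ref{thm:old} by requiring mixability only on a set $\C$ of possible advice. In this form the theorem has an exact converse: every achievable constant regret bound comes from an entropy (Theorem~\ref{thm:iff}).

Our main result (Theorem~\ref{thm:main}) constructs entropies for strongly convex losses whose bound is
\[
O\bigl(\eta^{-1}(\alpha^2\log N+\beta^2\log K)\bigr).
\]
The number $N\le K$ is a metric invariant of a reference configuration, and $(\alpha,\beta)$ describes how the advice relates to that configuration. All advice qualifies with $(\alpha,\beta)=(0,1)$, and there we recover the Shannon bound with its exact constant. Fixed experts qualify with $(1,0)$. For them the order of the regret drops from $\log K$ to $1$ on a simplex, and to at most $\log\log K$ on a hypercube. In the original unrestricted game, one strategy attains the new bound without knowing $(\alpha,\beta)$, while keeping the bound of Theorem~\ref{thm:old} up to an arbitrarily small additive term (Corollary~\ref{cor:adaptive}).

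For the quadratic loss we prove matching lower bounds for every configuration (Theorem~\ref{thm:lower}). For fixed experts these determine, up to constants, all achievable expert-dependent bounds, and also the minimax regret at each finite horizon (Theorem~\ref{thm:horizon}). The constant in front of $\log N$ is universal but large, and we have not optimized it.

\subsection{Related Work}

Mhammedi and Williamson \cite{MW} proved, under smoothness assumptions, that $\ell$ is $\Phi$-mixable exactly when $\eta_\ell\Phi-H$ is convex, where $\eta_\ell$ is the classical mixability constant. They deduced that Shannon entropy gives the best worst-case bound in Theorem~\ref{thm:old}. For unrestricted advice no strategy at all improves on $\eta_\ell^{-1}\log K$. This is due to Vovk \cite{Vovk98} for large $K$ and to Watkins for each $K$ (see \cite{VZ}). Any improvement of this constant must therefore use some property of the data. For strongly convex losses the standard bounds are of order $\log K$ (see \cite{HZC} for a refinement involving the variance of the predictions) and, for fixed comparators, $\log T$ \cite{HAK}. Mourtada \cite{Mourtada} gives a metric characterization of minimax regret for Gaussian coding, where every coordinate carries noise and covering numbers appear. We know of no earlier horizon-free characterization for bounded outcomes in high dimension.

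Several of our tools are borrowed. Turning the value of a stochastic game into a regularizer or a potential is the method of \cite{AABR,SST,FRS}, and Theorem~\ref{thm:iff} is an instance of it. Comparing regret with information gained follows \cite{RV,LG}. Lemma~\ref{lem:martingale} bounds an offset process in the sense of Rakhlin and Sridharan \cite{RS}. Its proof combines instruction-following experts as in \cite{BPS}, localization by epochs as in \cite{HK}, and projected gradient descent \cite{Zinkevich}. Our Cantor subsets are essentially the binary hierarchically well-separated trees of \cite{BLMNd}. Metric Ramsey theorems were used for lower bounds on online algorithms in \cite{BBM}.

\section{Mixability and Aggregation on a Set of Advice}

This section introduces the geometric quantities and the relative notion of mixability. Proofs of all lemmas are in Appendix~\ref{app:lemmas}.

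\subsection{Definitions and Notation}

Norms are Euclidean, $\|M\|$ is the operator norm, and logarithms are natural. For random vectors we put $\Cov(Y,Z):=\E\inner{Y-\E Y,Z-\E Z}$ and $\Var(Z):=\Cov(Z,Z)$. The \emph{entropic dual} of a bounded function $F$ on $\DT$ is $F^*(v):=\sup_{\mu\in\DT}\inner{\mu,v}-F(\mu)$.

A loss is \emph{regular} if each $\ell_x$ is bounded below and the set
\[
\Sigma:=\{z\in\R^X: z\ge\ell(a)\text{ for some }a\in\acts\}
\]
is convex and closed in the product topology.

\begin{definition}[Strongly convex losses]
Let $\acts\subseteq\R^d$ be closed and convex, and let $\lambda,G>0$. The loss is \emph{strongly convex with constant $\eta:=\lambda/G^2$} if for each $a\in\acts$ there are vectors $g_x(a)$, $x\in X$, lying in a common ball of radius $G$, such that
\[
\ell_x(a')\ge\ell_x(a)+\inner{g_x(a),a'-a}+\tfrac\lambda2\|a'-a\|^2\qquad\text{for all }a'\in\acts,\ x\in X.
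\]
\end{definition}

Such a loss is regular. Indeed, each $\ell_x$ is convex, bounded below and has compact sublevel sets, so $\Sigma$ is convex, and it is closed by the finite intersection property.

\begin{example}[Quadratic game]
Let $X$ be the unit ball of $\R^d$, $\acts=\R^d$ and $\ell_x(a)=\|a-x\|^2$. Then $\lambda=G=2$ and $\eta=1/2$, which is the classical mixability constant already for $d=1$ \cite{Vovk01}.
\end{example}

A \emph{configuration} is a family $\phi=(\phi_\theta)_{\theta\in\Theta}$ of distinct points of a Euclidean space. It makes $\Theta$ a metric space.

\begin{definition}[Cantor subsets]
Nonempty sets $U,V\subseteq\Theta$ are \emph{separated} if
\[
\dist(U,V)>10\max\{\diam U,\diam V\}.
\]
A \emph{Cantor subset} is a singleton or a union of two separated Cantor subsets. We write $N=N(\phi)$ for the largest size of a Cantor subset. For positive weights $w=(w_\theta)$, we write $W_w(S)$ for the largest total weight of a Cantor subset of $S$, with $W_w(\emptyset)=0$.
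\end{definition}

Every pair is a Cantor subset, so $2\le N\le K$. Nonempty subsets of separated sets are separated, so
\begin{equation}\label{eq:super}
W_w(U\cup V)\ge W_w(U)+W_w(V)\qquad\text{if $U$ and $V$ are separated.}
\end{equation}

\begin{example}\label{ex:N}
A Cantor subset comes with a binary tree. If the tree has height $h\ge1$, then the subset has at most $2^h$ points and its diameter is at least $10^{h-1}$ times its least distance. Hence $N\le2\Gamma^{0.31}$, where $\Gamma$ is the ratio of the largest to the least distance in $\phi$. This gives the middle two rows below. The other two follow directly from the definition.
\begin{center}
\begin{tabular}{lll}
\hline
Configuration & $\log K$ & $\log N$\\
\hline
$n$ orthonormal vectors & $\log n$ & $\log 2$\\
$\{0,1\}^n$ & $n\log2$ & $O(\log n)$\\
permutations of $(1,\dots,n)$ & $\log n!$ & $O(\log n)$\\
$\{100^{-i}:1\le i\le n\}$ & $\log n$ & $\log n$\\
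\hline
\end{tabular}
\end{center}
\end{example}

\begin{definition}[Advice modelled on $\phi$]
For $\alpha,\beta\ge0$, let $\C_\phi(\alpha,\beta)$ be the set of $A\in\acts^\Theta$ that can be written as $A_\theta=M\phi_\theta+\psi_\theta$, with $M$ linear, so that for all $\theta,\theta'$
\[
\|M\|\,\|\phi_\theta-\phi_{\theta'}\|\le\alpha\|A_\theta-A_{\theta'}\|,
\qquad
\|\psi_\theta-\psi_{\theta'}\|\le\beta\|A_\theta-A_{\theta'}\|.
\]
\end{definition}

Taking $M=0$ shows that $\C_\phi(0,1)=\acts^\Theta$. The set $\C_\phi(\alpha,0)$ contains all advice of the form $A_\theta=a+M\phi_\theta$ where $M$ is injective with condition number at most $\alpha$. The parameter $\beta$ allows a nonlinear perturbation of such advice. The decomposition, including the scale of $M$, may change arbitrarily from round to round.

\subsection{$\Phi$-Mixability on $\C$ and Its Aggregating Algorithm}

\begin{definition}\label{def:mix}
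Let $\C\subseteq\acts^\Theta$. The loss is \emph{$\Phi$-mixable on $\C$} if for all $A\in\C$ and $v\in\R^\Theta$ there is $\hat a\in\acts$ with
\begin{equation}\label{eq:mix}
\ell_x(\hat a)\le\Phi^*(v)-\Phi^*(v-\ell_x(A))\qquad\text{for all }x.
\end{equation}
The \emph{generalized aggregating algorithm} (GAA) starts from a vector $v^0$. In round $t$ it plays an action satisfying \eqref{eq:mix} for $(A^t,v^{t-1})$, and then sets $v^t=v^{t-1}-\ell_{x^t}(A^t)$.
\end{definition}

For $\C=\acts^\Theta$ and $v=\nabla\Phi(\mu)$, these are the dual forms of the condition and the algorithm in \cite[Lemmas 2 and 3]{RFWM}. We put
\[
D_\Phi(\delta_\theta;v):=\Phi(\delta_\theta)+\Phi^*(v)-v_\theta,
\]
which equals $D_\Phi(\delta_\theta,\mu)$ when $v=\nabla\Phi(\mu)$.

To verify \eqref{eq:mix} we treat $\theta$ as random. An \emph{experiment} is a finitely supported joint law $P$ of $\theta$ and a signal $z$. Its prior is denoted by $\mu$ and its posteriors by $\mu_z$. When the signal is an outcome $x$, let
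\[
\Gain(A,P):=\inf_{a\in\acts}\E\,\ell_x(a)-\E\,\ell_x(A_\theta).
\]

\begin{lemma}\label{lem:certificate}
Let $\ell$ be regular and let $B,B'$ be bounded functions on $\DT$. Suppose that
\begin{equation}\label{eq:certificate}
\Gain(A,P)\le B(\mu)-\E B'(\mu_x)\qquad\text{for all }A\in\C\text{ and all }P.
\end{equation}
Then for all $A\in\C$ and $v$, some $\hat a$ satisfies $\ell_x(\hat a)\le(-B)^*(v)-(-B')^*(v-\ell_x(A))$ for all $x$. If moreover $B'=B$ and $0\le B(\mu)\le\inner{\mu,r}$ for all $\mu$, then $\ell$ is $\Phi$-mixable on $\C$ for the entropy $\Phi=(-B)^{**}$, and $D_\Phi(\delta_\theta;-r)\le r_\theta$.
\end{lemma}

Suitable functions $B$ come from running experiments in sequence. A \emph{plan} from $\mu$ is a finite rooted tree whose nodes carry distributions, with $\mu$ at the root. Each internal node carries an experiment with that node's distribution as prior, and its children carry the posteriors. Following the signals and then drawing $\theta$ at the leaf gives a joint law of $\theta$ and the path. Conditionally on reaching an internal node, $\theta$ and the next signal have the law of that node's experiment.

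Suppose that each experiment earns a reward, which may depend on a label chosen with it. The \emph{value} $B(\mu)$ is the supremum of the expected total reward over plans from $\mu$. The trivial plan, and the grafting of plans onto a first experiment, show that
\begin{equation}\label{eq:bellman}
B\ge0,\qquad B(\mu)\ge\text{reward}+\E B(\mu_z).
\end{equation}

\section{Properties of Mixability on a Set of Advice}

We call $r\in\R^\Theta$ \emph{achievable on $\C$} if some strategy guarantees $\regret_\theta(T)\le r_\theta$ for all $\theta$ and all $T\ge0$ whenever the advice lies in $\C$. We first show that entropies account for every achievable $r$. We then construct good entropies and prove them optimal.

\subsection{Mixability on $\C$ Is Equivalent to Constant Regret}

\begin{theorem}\label{thm:iff}
If $\ell$ is $\Phi$-mixable on $\C$, then the GAA started at $v$ achieves $(D_\Phi(\delta_\theta;v))_\theta$ on $\C$. Conversely, if $\ell$ is regular and $r$ is achievable on $\C$, then there are $\Phi$ and $v$ such that $\ell$ is $\Phi$-mixable on $\C$ and $D_\Phi(\delta_\theta;v)\le r_\theta$ for all $\theta$.
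\end{theorem}

The first half is the telescoping argument of \cite{RFWM}. Both halves are proved in Appendix~\ref{app:iff}.

\subsection{Entropies That Pay Only for Cantor Subsets}

Our main result is the following, in which $0/0$ is read as $0$.

\begin{theorem}\label{thm:main}
Let $\ell$ be strongly convex with constant $\eta$. Fix a configuration $\phi$, numbers $\alpha,\beta\ge0$ and $\tau\in[0,1]$, and a prior $\pi$ with full support. Suppose that
\begin{equation}\label{eq:main}
r_\theta:=\frac1\eta\left[\frac{2^{21}\alpha^2}{\tau}\log\frac{2W_\pi(\Theta)}{\pi_\theta}+\frac{\beta^2}{1-\tau}\log\frac1{\pi_\theta}\right]
\end{equation}
is finite. Then there is an entropy $\Phi$ such that $\ell$ is $\Phi$-mixable on $\C_\phi(\alpha,\beta)$ and the GAA achieves $r$ on this set. In particular, for uniform $\pi$ and $\tau=1/2$,
\[
\regret_\theta(T)\le\eta^{-1}\bigl(2^{22}\alpha^2\log(2N)+2\beta^2\log K\bigr)\qquad\text{for all }\theta\text{ and }T.
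\]
\end{theorem}

For $(\alpha,\beta,\tau)=(0,1,0)$ the entropy we construct is $\eta^{-1}H$ and the bound is $\eta^{-1}\log(1/\pi_\theta)$. For $(1,0,1)$ the prior is in effect renormalized by the mass of its heaviest Cantor subset.

The proof, in Appendix~\ref{app:main}, rests on three lemmas. In them $w$ is any positive weight vector, $W=W_w$, and
\[
\bar r_\theta:=2^{22}\log(2W(\Theta)/w_\theta).
\]
The first lemma finds a centre from which the experts can be searched efficiently.

\begin{lemma}\label{lem:centre}
Every nonempty $S\subseteq\Theta$ contains a point $c$ with the following property. For $j\in\mathbb Z$ let
\begin{align*}
S_j&:=\{\theta\in S:2^{j-1}<\|\phi_\theta-\phi_c\|\le2^j\},\\
a_j&:=\max\{W(U):U\subseteq S_j,\ \diam U\le2^j/32\},
\end{align*}
with $a_j=0$ if $S_j$ is empty. Then $a_j\le W(S)/2$ for all $j$, and $\sum_ja_j\le6W(S)$.
\end{lemma}

An expert can thus be located by repeatedly naming its annulus $S_j$ and then a small piece of that annulus. The annuli are cheap to name, because $\sum_ja_j$ is bounded. The pieces may be arbitrarily numerous. The main point of the next proof is that they need not be named: an average of the player's predictions finds the right piece, or else the expert falls behind by enough to pay for another attempt.

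\begin{lemma}\label{lem:martingale}
Let $(\F_t)_{t\le T}$ be a filtration on a finite probability space. Let $Y_t$ be $\F_t$-measurable with $\|Y_t\|\le1$, and put $\xi_t=Y_t-\E[Y_t\mid\F_{t-1}]$. For all predictable scalars $s_t$ and vectors $m_t$,
\[
\E\max_\theta\left\{\sum_{t=1}^T\Bigl(2s_t\inner{\xi_t,\phi_\theta-m_t}-s_t^2\|\phi_\theta-m_t\|^2\Bigr)-\bar r_\theta\right\}\le0.
\]
\end{lemma}

From this we obtain a replacement for Pinsker's inequality.

\begin{lemma}\label{lem:pinsker}
There is a function $B_\phi$ with $0\le B_\phi(\mu)\le\inner{\mu,\bar r}$ and the following property. For every experiment, $I_\phi:=B_\phi(\mu)-\E B_\phi(\mu_z)$ is nonnegative, and every function $Y$ of the signal with $\|Y\|\le1$ satisfies
\[
\Cov(Y,\phi_\theta)^2\le I_\phi\Var(\phi_\theta).
\]
\end{lemma}

Pinsker's inequality gives the same covariance bound with $-2H$ in place of $B_\phi$. That function has range $2\log K$, whereas for unit weights $B_\phi$ has range $O(\log N)$.

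The advice need not be restricted in advance. The next statement concerns the game of Theorem~\ref{thm:old} itself.

\begin{corollary}\label{cor:adaptive}
Let $\ell$ be strongly convex with constant $\eta$, and let $r$ be achievable on $\acts^\Theta$, for example the bound of Theorem~\ref{thm:old}. For each configuration $\phi$ and $\epsilon\in(0,1/2]$ there is a strategy which, on all sequences, satisfies
\[
\regret_\theta(T)\le\min\left\{r_\theta+\frac{2\epsilon}\eta,\ \frac C\eta\Bigl(\alpha^2\log N+\beta^2\log K+\log\frac1\epsilon\Bigr)\right\}
\]
for every $(\alpha,\beta)$ such that $A^1,\dots,A^T\in\C_\phi(\alpha,\beta)$. The constant $C$ is universal.
\end{corollary}

If the experts' first predictions are distinct, the player can take $\phi=A^1$ and needs no prior knowledge of the geometry.

\subsection{Characterizing and Comparing Regret Bounds}

Both terms in Theorem~\ref{thm:main} are necessary, for every configuration. The proof is in Appendix~\ref{app:lower}.

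\begin{theorem}\label{thm:lower}
Consider the quadratic game, with $\phi$ a configuration in $\R^d$.
\begin{enumerate}
\item Suppose that $\|\phi_\theta\|\le1/4$ for all $\theta$. If $r$ is achievable for the fixed advice $A^t=\phi$, then
\begin{equation}\label{eq:kraft}
\sum_{\theta\in S}e^{-50r_\theta}\le1\qquad\text{for every Cantor subset }S.
\end{equation}
Conversely, \eqref{eq:kraft} implies that $\bigl(2^{22}(50r_\theta+\log2)\bigr)_\theta$ is achievable.
\item Suppose that $\phi$ lies in a proper subspace of $\R^d$, and let $0\le\beta\le1$. The infimum of $\max_\theta r_\theta$ over vectors $r$ achievable on $\C_\phi(1,\beta)$ is within universal constant factors of
\[
\log N+\beta^2\log K.
\]
\end{enumerate}
\end{theorem}

The subspace condition only provides one spare direction for the perturbation.

Conjecture~2 of \cite{RFWM}, settled under smoothness assumptions in \cite{MW}, says that Shannon entropy dominates all others. On a set of advice it can lose by an unbounded factor.

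\begin{example}
Take fixed, mutually orthogonal experts of norm $1/4$ in the quadratic game. Suppose that the loss is $\gamma^{-1}H$-mixable on $\{\phi\}$. Then $r_\theta=\gamma^{-1}\log(1/\pi_\theta)$ is achievable for every $\pi$. Let $\pi$ tend to the uniform distribution on a pair and apply \eqref{eq:kraft} to that pair. This gives $\gamma\le50$, so every Shannon bound is at least $(\log K)/50$ for some expert. The entropy of Theorem~\ref{thm:main} has a bound that does not depend on $K$.
\end{example}

The same invariant governs finite horizons. Let $N_T$ be the largest size of a Cantor subset whose points are at mutual distances at least $G/(\lambda\sqrt T)$.

\begin{theorem}\label{thm:horizon}
For a strongly convex loss, fixed advice $\phi$ and a known horizon $T$, some strategy has $\max_\theta\regret_\theta(T)\le2^{23}\eta^{-1}\log(2N_T)$. In the quadratic game with all $\|\phi_\theta\|\le1/4$, no strategy guarantees less than $(\log N_T)/50$.
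\end{theorem}

The proof is in Appendix~\ref{app:horizon}. By Example~\ref{ex:N}, for bounded configurations this contains the orders $\log K$ of \cite{Vovk98} and $\log T$ of \cite{HAK}. It can stay bounded while both of them diverge.

\section{Conclusions and Open Questions}

The freedom to choose an entropy, introduced in \cite{RFWM}, pays off when the advice has structure. It then yields every achievable constant regret bound, and for the quadratic loss the optimal bound is determined by Cantor subsets. Three questions remain.

\subsection{Is There an Efficient Entropy?}

The function $B_\phi$ is defined as a supremum over plans, and we make no claim about the cost of evaluating it. A closed form with a moderate constant would be needed for practical use.

\subsection{What Is the Price of Poor Conditioning?}

Theorems~\ref{thm:main} and~\ref{thm:lower} match for each fixed $\alpha\ge1$. They do not determine the growth in $\alpha$, which for a given $\phi$ must stop at order $\log K$.

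\subsection{Which Other Losses Benefit?}

Some assumption beyond mixability is necessary. For log loss and $K$ distinct fixed distributions, Shtarkov's sum \cite{Shtarkov} tends to $K$, so the optimal constant is $\log K$ for every arrangement. It would be interesting to find an invariant that covers both log loss and the quadratic loss.

\appendix
\section{Appendix}

\subsection{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Let $z_x=(-B)^*(v)-(-B')^*(v-\ell_x(A))$ and suppose that $z\notin\Sigma$. Continuous linear functionals on $\R^X$ are finitely supported. So the Hahn--Banach theorem gives a finitely supported $p\ne0$ with $\inner{p,z}<\inf_{z'\in\Sigma}\inner{p,z'}$. Since $\Sigma$ is closed upwards, $p\ge0$, and we normalize $p$ to a probability.

Any choice of $\mu_x\in\DT$ defines, together with $p$, an experiment with prior $\mu=\sum_xp_x\mu_x$. By \eqref{eq:certificate},
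\[
\inf_a\inner{p,\ell(a)}+\sum_xp_x\bigl[\inner{\mu_x,v-\ell_x(A)}+B'(\mu_x)\bigr]\le\inner{\mu,v}+B(\mu)\le(-B)^*(v).
\]
Taking the supremum over the $\mu_x$ gives $\inf_a\inner{p,\ell(a)}\le\inner{p,z}$, a contradiction.

For the second claim, $\Phi$ is the closed convex envelope of the bounded function $-B$. It is therefore an entropy with $\Phi^*=(-B)^*$ and $\Phi\le-B\le0$. Also $\Phi^*(-r)=\sup_\mu\{B(\mu)-\inner{\mu,r}\}\le0$. Hence $D_\Phi(\delta_\theta;-r)\le r_\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centre}]
Among the subsets $V\subseteq S$ with $W(V)>W(S)/2$, choose one of least diameter, and take $c\in V$. Suppose that $U\subseteq S_j$ has $\diam U\le2^j/32$ and $W(U)>W(S)/2$. Then $\diam V\le2^j/32$, so
\[
\dist(U,V)>2^{j-1}-2^j/32=15\cdot2^j/32.
\]
Thus $U$ and $V$ are separated, and \eqref{eq:super} gives $W(U\cup V)>W(S)$, which is impossible. Hence $a_j\le W(S)/2$.

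Let $U_j$ attain $a_j$, and consider the indices in one residue class modulo $6$. The union of the $U_i$ with $i<j$ in this class lies within $2^j/64$ of $c$. Its diameter is at most $2^j/32$, and its distance from $U_j$ exceeds $31\cdot2^j/64$. So the two sets are separated whenever both are nonempty. By induction and \eqref{eq:super}, the $a_j$ in the class sum to at most $W(S)$. There are six classes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Put $b=2^{17}$. For a predictable sequence of vectors $h_t$ let
\[
Z=\sum_{t=1}^T\bigl(2\inner{\xi_t,h_t}-\|h_t\|^2/b\bigr).
\]
Since $|\inner{Y_t,h_t}|\le\|h_t\|$, Hoeffding's lemma applied round by round gives $\E e^{Z/(2b)}\le1$.

We construct $h$ by a procedure that uses independent auxiliary randomness, and write $\E'$ for expectation over that randomness alone. For each value of the auxiliary randomness, $h$ will be predictable. By Fubini's theorem and Jensen's inequality,
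\begin{equation}\label{eq:mixture}
\E\bigl[2b\log\E'e^{Z/(2b)}\bigr]\le0.
\end{equation}

\emph{The procedure.} It works in stages and halts after round $T$. Each stage has a set $S$, which is $\Theta$ in the first stage. Take $c$, $S_j$ and $a_j$ from Lemma~\ref{lem:centre}.
\begin{itemize}
\item With probability $1/2$ the procedure \emph{settles}: it uses $h_t=s_t(\phi_c-m_t)$ in all remaining rounds.
\item With probability $a_j/(12W(S))$ it chooses \emph{level} $j$.
\item With the remaining probability, or if $S$ is empty, it uses $h_t=0$ in all remaining rounds.
\end{itemize}
At level $j$ it puts $\rho=2^j$ and runs \emph{trials}. A trial starts with $y=\phi_c$. A round is \emph{closing} if the sum of $s_t^2$ over the trial, including that round, is at least $b^2/\rho^2$. This is a predictable event.

In a non-closing round the procedure uses $h_t=s_t(y-m_t)$. It then replaces $y$ by the projection of $y+\frac{\rho^2}{2b}s_t\xi_t$ onto the ball of radius $\rho$ about $\phi_c$.

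In a closing round it uses $h_t=0$, and the trial ends. Let $\bar m$ be the average of $m_t$ over the trial with weights $s_t^2$. A fair coin then decides whether to \emph{repeat}, with a new trial at the same level, or to \emph{accept}. Accepting starts a new stage with the set
\[
S'=\{\theta\in S_j:\|\phi_\theta-\bar m\|\le\rho/64\}.
\]
Since $\diam S'\le\rho/32$, we have $W(S')\le a_j$.

\emph{The run that follows $\theta$.} Fix a sample point and an expert $\theta$. Consider the run which settles if $c=\theta$, otherwise chooses the level with $\theta\in S_j$, and accepts exactly when $\|\phi_\theta-\bar m\|\le\rho/64$. Along this run $\theta\in S$ at every stage, and each chosen level has $a_j\ge w_\theta$. Let $q>0$ be the probability of the run under the auxiliary randomness. Put $u_t=s_t(\phi_\theta-m_t)$ and
\[
e_t=\bigl(2\inner{\xi_t,u_t}-\|u_t\|^2\bigr)-\bigl(2\inner{\xi_t,h_t}-\|h_t\|^2/b\bigr).
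\]
We claim that
\begin{equation}\label{eq:cost}
\sum_te_t+2b\log(1/q)\le\bar r_\theta.
\end{equation}
Given the claim, the expression in braces in the lemma is at most $Z+2b\log q$ for this run, and hence at most $2b\log\E'e^{Z/(2b)}$. The last quantity does not depend on $\theta$, so \eqref{eq:mixture} proves the lemma.

\emph{The cost of a trial.} We call the left side of \eqref{eq:cost} the cost, and split it among rounds and random choices. In a non-closing round, $\|\phi_\theta-y\|\le2\rho$, so $\|h_t\|^2\le2\|u_t\|^2+8s_t^2\rho^2$. Therefore
\[
e_t\le2s_t\inner{\xi_t,\phi_\theta-y}+8s_t^2\rho^2/b-\tfrac12\|u_t\|^2.
\]
Let $y^+$ be the updated point. The point $\phi_\theta$ lies in the ball and $\|\xi_t\|\le2$, so
\[
2s_t\inner{\xi_t,\phi_\theta-y}\le\frac{2b}{\rho^2}\bigl(\|y-\phi_\theta\|^2-\|y^+-\phi_\theta\|^2\bigr)+\frac{2\rho^2}{b}s_t^2.
\]
Over the non-closing rounds of a trial we have $\sum s_t^2\le b^2/\rho^2$. Hence these inner product terms sum to at most $4b$, and the terms $8s_t^2\rho^2/b$ sum to at most $8b$. In a closing round,
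\[
e_t\le4\|u_t\|-\|u_t\|^2\le8-\tfrac12\|u_t\|^2.
\]
The coin costs $2b\log2$. So any trial, finished or not, costs at most
\[
14b-\tfrac12\sum_{t\in\text{trial}}\|u_t\|^2.
\]
If the run repeats after the trial, then by convexity
\[
\sum_{t\in\text{trial}}\|u_t\|^2\ge\|\phi_\theta-\bar m\|^2\sum_{t\in\text{trial}}s_t^2\ge b^2/64^2=32b.
\]
Such a trial therefore has negative cost.

\emph{The total cost.} In each stage the run repeats after all trials but at most one. A stage at level $j$ thus costs at most
\[
14b+2b\log\frac{12W(S)}{a_j}\le30b\log\frac{W(S)}{a_j},
\]
where we used $W(S)/a_j\ge2$. The next stage has $W(S')\le a_j$, and the last chosen level has $a_j\ge w_\theta$. So these bounds sum to at most $30b\log(W(\Theta)/w_\theta)$. Settling costs $2b\log2$, and afterwards $h_t=u_t$ and $e_t\le0$. The total is at most $32b\log(2W(\Theta)/w_\theta)=\bar r_\theta$, which is \eqref{eq:cost}.
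\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pinsker}]
Label each experiment with a function $Y$ as in the statement. Give it the reward $\Cov(Y,\phi_\theta)^2/\Var(\phi_\theta)$, or $0$ if the variance vanishes. Let $B_\phi$ be the value. By \eqref{eq:bellman}, it is enough to show that $B_\phi(\mu)\le\inner{\mu,\bar r}$.

Fix a plan from $\mu$, and let $\F_t$ be generated by its first $t$ signals. At the node reached after $t-1$ signals, let $Y_t$ be the label, $m_t$ the mean of $\phi_\theta$, and $s_t=\Cov(Y_t,\phi_\theta)/\Var(\phi_\theta)$. All moments here are those of the node's experiment, and $s_t=0$ if the variance vanishes. Once a leaf is reached, set $s_t$, $m_t$ and $Y_t$ to zero.

The reward at step $t$ is the conditional expectation, given $\F_{t-1}$, of
\[
2s_t\inner{\xi_t,\phi_\theta-m_t}-s_t^2\|\phi_\theta-m_t\|^2.
\]
The expression in braces in Lemma~\ref{lem:martingale}, evaluated at the random $\theta$, is at most its maximum. So the expected total reward is at most $\E\bar r_\theta=\inner{\mu,\bar r}$.
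\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Summing \eqref{eq:mix} bounds the player's total loss by $\Phi^*(v)-\Phi^*(v^T)$. By the definition of the dual,
\[
\Phi^*(v^T)\ge v_\theta-\sum_t\ell_{x^t}(A^t_\theta)-\Phi(\delta_\theta).
\]
This gives the first claim.

For the converse, label each experiment on $\Theta\times X$ with some $A\in\C$, and give it the reward $\Gain(A,P)$. Let $B$ be the value. Given a plan from $\mu$, run a strategy achieving $r$ against its labels and signals. At each node the player's action is determined by the past. So its conditional expected regret to the random $\theta$ in that round is at least the node's gain. The expected total gain is therefore at most $\E r_\theta$. Hence $0\le B(\mu)\le\inner{\mu,r}$, and \eqref{eq:bellman} allows us to apply Lemma~\ref{lem:certificate}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:adaptive}}\label{app:main}

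\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $A=M\phi+\psi\in\C_\phi(\alpha,\beta)$ and an experiment $P$ on $\Theta\times X$. Let $\bar a=\E A_\theta\in\acts$ and $V=\Var(A_\theta)$. Let $g_0$ be the centre of a ball of radius $G$ containing the vectors $g_x(\bar a)$, and put $Y=(g_0-g_x(\bar a))/G$. Then $\|Y\|\le1$, and strong convexity at $\bar a$ gives
\begin{equation}\label{eq:gain}
\Gain(A,P)\le G\Cov(Y,A_\theta)-\tfrac\lambda2V.
\end{equation}
A variance is half the mean squared distance between two independent copies. Hence
\[
\|M\|^2\Var(\phi_\theta)\le\alpha^2V,\qquad\Var(\psi_\theta)\le\beta^2V.
\]
Apply Lemma~\ref{lem:pinsker} with $w=\pi$ to the vector $M^\top Y/\|M\|$. This gives $\Cov(Y,M\phi_\theta)\le\alpha\sqrt{VI_\phi}$, which also holds trivially if $M=0$.

Let $I=\E H(\mu_x)-H(\mu)$ be the mutual information of $\theta$ and $x$. Pinsker's inequality gives
\[
\E\bigl\|\E[Y\mid\theta]-\E Y\bigr\|^2\le\E\|P_{x\mid\theta}-P_x\|_1^2\le2I.
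\]
By Cauchy--Schwarz, $\Cov(Y,\psi_\theta)\le\beta\sqrt{2VI}$. Substituting both bounds in \eqref{eq:gain} and maximizing over $V$, we get
\[
\Gain(A,P)\le\frac1{2\eta}\Bigl(\alpha\sqrt{I_\phi}+\beta\sqrt{2I}\Bigr)^2\le\frac{\alpha^2}{2\eta\tau}I_\phi+\frac{\beta^2}{\eta(1-\tau)}I.
\]
So \eqref{eq:certificate} holds with
\[
B=B'=\frac{\alpha^2}{2\eta\tau}B_\phi-\frac{\beta^2}{\eta(1-\tau)}H.
\]
Since $0\le-H(\mu)\le\sum_\theta\mu_\theta\log(1/\pi_\theta)$, we have $0\le B(\mu)\le\inner{\mu,r}$ for $r$ as in \eqref{eq:main}. Lemma~\ref{lem:certificate} and Theorem~\ref{thm:iff} finish the proof. For uniform $\pi$, note that $W_\pi(\Theta)/\pi_\theta=N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Let $n=\lceil\log K\rceil$. For $1\le k\le n$, take the strategy of Theorem~\ref{thm:main} with uniform prior, $\tau=1/2$, $\alpha_k^2=k/\log(2N)$ and $\beta_k^2=k/\log K$. Let it play arbitrarily once the advice leaves $\C_\phi(\alpha_k,\beta_k)$. Until then its regret is at most $2^{23}k/\eta$. For $k=n$ the advice never leaves, because $\beta_n\ge1$.

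The case $(0,1,0)$ of Theorem~\ref{thm:main} lets us aggregate any finite family of strategies. Give strategy $k$ the weight $\epsilon2^{-k}$, and give the remaining weight to a strategy achieving $r$. The excess loss over the latter is at most $-\eta^{-1}\log(1-\epsilon)\le2\epsilon/\eta$. The excess loss over strategy $k$ is at most $\eta^{-1}(k+\log(1/\epsilon))$. Now take
\[
k=\min\bigl\{n,\ 1+\lfloor\alpha^2\log(2N)+\beta^2\log K\rfloor\bigr\}.
\]
Then $\C_\phi(\alpha,\beta)\subseteq\C_\phi(\alpha_k,\beta_k)$. The bound follows because $N\ge2$ and $\epsilon\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both lower bounds use the same random walk.

\subsubsection*{A walk down a tree}

Consider a binary tree whose nodes are subsets of $\Theta$. Its root is $U$, its leaves are singletons, and each internal node $S$ is the disjoint union of its children $S_1,S_2$. Fix positive weights $w$, and order the children so that $q:=w(S_1)/w(S)\le1/2$. Define the integer $k\ge1$ by $p:=2^{-k}\le q<2p$.

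At $S$ the walk tosses a fair coin until it sees one tail or $k$ heads. It moves to $S_1$ after $k$ heads and to $S_2$ otherwise. The expected number of tosses at $S$ is at most $2$.

Let $\theta$ be the final leaf. Sums over $S$ below run over the internal nodes visited. Put $\Lambda=\E\sum_Spk$. At each node,
\[
p\log\frac1q+(1-p)\log\frac1{1-q}\le(pk+2q)\log2\le4pk.
\]
Summing along the walk gives
\begin{equation}\label{eq:entropy}
\E\log\bigl(w(U)/w_\theta\bigr)\le4\Lambda.
\end{equation}

Let $m_S$ and $V_S$ be the mean and variance of $\phi_\theta$ for the walk started at $S$, and abbreviate $m_{S_i},V_{S_i}$ to $m_i,V_i$. Then
\begin{equation}\label{eq:variance}
V_S\le p\|m_1-m_2\|^2+pV_1+(1-p)V_2.
\end{equation}
Given numbers $\Delta_S\ge\diam S$, let $u_S=V_S/\Delta_S^2\le1$, with $u_S=0$ at leaves. Put $\bar u_S=pu_{S_1}+(1-p)u_{S_2}$, so that $u_{S_2}\le2\bar u_S$. Since $\bar u_S$ is the expected value of $u$ at the next node, $\E\sum_S\bar u_S\le\E\sum_Su_S$. Consequently, for $c_1\ge0$ and $0\le c_2<1$,
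\begin{equation}\label{eq:absorb}
u_S\le c_1p+c_2\bar u_S\ \text{ for all internal }S
\quad\Longrightarrow\quad
\E\sum_S\bar u_S\le\frac{c_1}{1-c_2}\Lambda.
\end{equation}

The adversaries below generate the coins from the outcomes, in a bounded number of rounds. Let $z_t$ be the conditional mean of $x^t$ given the past. No prediction has smaller conditional expected loss than $z_t$. So at the end of the walk every strategy has
\begin{equation}\label{eq:bayes}
\E\regret_\theta\ge\E\sum_t\bigl(\|x^t-z_t\|^2-\|x^t-A^t_\theta\|^2\bigr).
\end{equation}
Given the child to which the walk moves, $\theta$ is independent of all outcomes before the move.

\subsubsection*{Part 1}

Use the tree of a Cantor subset $U$, with $\Delta_S=\diam S$. At a node let $D=\|m_1-m_2\|$ and $e=(m_1-m_2)/D$. We have $D\le\diam S\le1/2$. Separation gives
\begin{equation}\label{eq:D}
D\ge0.8\dist(S_1,S_2)>8\max_i\diam S_i.
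\end{equation}
Hence $V_i\le u_{S_i}D^2/64$, and \eqref{eq:variance} gives $u_S\le p+\bar u_S/64$. By \eqref{eq:absorb}, $\E\sum_S\bar u_S\le64\Lambda/63$.

Let $n$ be the largest odd integer not exceeding $1/(4D^2)$, so that $1/12\le nD^2\le1/4$. One toss consists of $n$ rounds with outcomes $m_2+\sigma e/2$, where the $\sigma$ are independent fair signs. These outcomes lie in the unit ball. The toss is a head if the signs have positive sum. Given a head, the expected sum is $\E|\sum\sigma|\ge\sqrt{n/2}$, by Khinchin's inequality \cite{Szarek}.

A round contributes $\sigma\inner{e,\phi_\theta-m_2}-\|\phi_\theta-m_2\|^2$ to \eqref{eq:bayes}. Averaged over the rest of the walk, this is $\sigma D-D^2-V_1$ if the walk moves to $S_1$, and $-V_2$ if it moves to $S_2$. The expected contribution of the node is therefore at least
\[
pk\bigl(D\sqrt{n/2}-nD^2-nV_1\bigr)-2nV_2\ \ge\ pk\Bigl(\frac1{10}-\frac1{256}\Bigr)-\frac{\bar u_S}{64}.
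\]
Here we used $\sqrt{y/2}-y\ge1/10$ for $1/12\le y\le1/4$. Summing over the nodes and applying \eqref{eq:entropy},
\begin{equation}\label{eq:static}
\E\regret_\theta\ge\Bigl(\frac1{10}-\frac1{256}-\frac1{63}\Bigr)\Lambda\ge0.08\Lambda\ge\frac1{50}\E\log\frac{w(U)}{w_\theta}.
\end{equation}
If $r$ is achievable, take $w_\theta=e^{-50r_\theta}$. Then $\E r_\theta\ge\E r_\theta+\frac1{50}\log w(U)$, which is \eqref{eq:kraft}.

For the converse, apply Theorem~\ref{thm:main} with $(\alpha,\beta,\tau)=(1,0,1)$ and $\pi$ proportional to these weights. By \eqref{eq:kraft}, $W_\pi(\Theta)/\pi_\theta\le e^{50r_\theta}$.

\subsubsection*{Part 2}

The upper bound is Theorem~\ref{thm:main}. A small multiple of $\phi$ lies in $\C_\phi(1,0)$ and has the same Cantor subsets. So Part~1 gives the lower bound $(\log N)/50$. It remains to prove a lower bound of order $\beta^2\log K$ for $\beta>0$.

The metric Ramsey theorem \cite[Theorem 1.3]{BLMN} states that every $K$-point metric space has a subset $U$ of size at least $\sqrt K$ which embeds in an ultrametric with universally bounded distortion. Round the ultrametric up to powers of two. We obtain an ultrametric $\varrho$ on $U$, whose nonzero values are powers of two, and a universal $\kappa\ge1$ such that
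\[
\varrho(\theta,\theta')/\kappa\le\|\phi_\theta-\phi_{\theta'}\|\le\varrho(\theta,\theta')\qquad\text{for }\theta,\theta'\in U.
\]

Use unit weights and build a tree on $U$ as follows. For a node $S$ with $|S|\ge2$, let $\Delta_S$ be its $\varrho$-diameter. The relation $\varrho<\Delta_S$ splits $S$ into at least two classes.
\begin{itemize}
\item If some class contains at least half of $S$, make it $S_2$. Its $\varrho$-diameter is at most $\Delta_S/2$, so \eqref{eq:variance} gives $u_S\le2p+\bar u_S/4$.
\item Otherwise, group the classes into two sets, each containing at least a third of $S$. Then $p\ge1/4$, so $u_S\le4p$.
\end{itemize}
In both cases $\dist(S_1,S_2)\ge\Delta_S/\kappa$. By \eqref{eq:absorb}, $\E\sum_S\bar u_S\le16\Lambda/3$.

Let $e$ be a unit vector orthogonal to all $\phi_\theta$, and let $\gamma=\beta/(24\kappa)$. At the node $S$ define, for all $\theta\in\Theta$,
\[
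f_\theta=\min\{\dist(\theta,S_2),\Delta_S/\kappa\},\qquad
A_\theta=\frac{\gamma}{\Delta_S}\bigl(\phi_\theta-m_2+\beta f_\theta e\bigr).
\]
The function $f$ is $1$-Lipschitz. By orthogonality, $\|A_\theta-A_{\theta'}\|\ge(\gamma/\Delta_S)\|\phi_\theta-\phi_{\theta'}\|$. Hence $A\in\C_\phi(1,\beta)$.

One toss is a single round with this advice and the outcome $\sigma e$, where $\sigma$ is a fair sign and $\sigma=1$ is a head. The round contributes $2\sigma\inner{e,A_\theta}-\|A_\theta\|^2$ to \eqref{eq:bayes}.

If the walk moves to $S_1$, then $f_\theta=\Delta_S/\kappa$ and all $k$ signs are positive. Each round then contributes at least $2\gamma\beta/\kappa-2\gamma^2$. If the walk moves to $S_2$, then $f_\theta=0$. Each round then contributes $-\gamma^2V_2/\Delta_S^2\ge-2\gamma^2\bar u_S$ on average. Therefore
\begin{align*}
\E\regret_\theta
&\ge\Bigl(\frac{2\gamma\beta}\kappa-2\gamma^2\Bigr)\Lambda-4\gamma^2\,\E\sum_S\bar u_S\\
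&\ge\Bigl(\frac{2\gamma\beta}\kappa-24\gamma^2\Bigr)\Lambda
=\frac{\beta^2\Lambda}{24\kappa^2}
\ge\frac{\beta^2\log K}{192\kappa^2}.
\end{align*}
The last step uses \eqref{eq:entropy} and $|U|\ge\sqrt K$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

Put $s=\lambda/G$ and $\delta=1/(s\sqrt T)$.

\emph{Upper bound.} Let $B_n$ be the value for the reward $\Gain(\phi,P)$ when plans are limited to depth $n$. Then $B_0=0$, and grafting shows that \eqref{eq:certificate} holds for the pair $(B_n,B_{n-1})$.

Fix a plan of depth at most $T$. Take $Y_t$ as in \eqref{eq:gain}, and let $m_t$ be the conditional mean of $\phi_\theta$ before step $t$. Put $s_t=s$ until a leaf is reached and $s_t=0$ afterwards. With $u_t=s_t(\phi_\theta-m_t)$, inequality \eqref{eq:gain} bounds the expected total reward by
\[
\frac1{2\eta}\,\E\sum_t\bigl(2\inner{\xi_t,u_t}-\|u_t\|^2\bigr).
\]
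Let $\Theta'$ be a maximal set of experts at mutual distances at least $\delta$. Choose $\theta'\in\Theta'$ within $\delta$ of $\theta$, and put $u'_t=s_t(\phi_{\theta'}-m_t)/2$. Then $\|u_t\|^2\ge2\|u'_t\|^2-s^2\delta^2$, so
\[
\sum_t\bigl(2\inner{\xi_t,u_t}-\|u_t\|^2\bigr)\le2\sum_t\bigl(2\inner{\xi_t,u'_t}-\|u'_t\|^2\bigr)+1+2\delta\Bigl\|\sum_ts_t\xi_t\Bigr\|.
\]
The last term has expectation at most $2$, since the $s_t\xi_t$ are orthogonal and $\E\|\xi_t\|^2\le1$. Apply Lemma~\ref{lem:martingale} to $\Theta'$ with unit weights and scalars $s_t/2$. It gives
\[
B_T\le\frac{2^{23}\log(2N_T)+3}{2\eta}\le\frac{2^{23}}{\eta}\log(2N_T).
\]
Start from $v^0=0$, update $v^t$ as in the GAA, and in round $t$ play the action that Lemma~\ref{lem:certificate} provides for $(B_{T-t+1},B_{T-t})$. The player's total loss is at most
\[
(-B_T)^*(0)-(-B_0)^*(v^T)=\sup_\mu B_T(\mu)+\min_\theta\sum_t\ell_{x^t}(\phi_\theta).
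\]

\emph{Lower bound.} Here $\delta=1/\sqrt T$. Use the adversary of Part~1 of Appendix~\ref{app:lower}, with unit weights, on a Cantor subset attaining $N_T$. A node of height $h$ has $k\le h$ and $\dist(S_1,S_2)\ge10^{h-1}\delta$. By \eqref{eq:D}, it uses at most $kn\le0.4\,h\,100^{1-h}T$ rounds. Heights decrease strictly along the walk, so fewer than $T$ rounds are used in total.

Fill the remaining rounds with the outcome $\phi_\theta$, which cannot decrease the regret to $\theta$. By \eqref{eq:static}, $\E\regret_\theta(T)\ge(\log N_T)/50$. \qed

\end{document}
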